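# Fast Rates for Optimal Transport PAC-Bayes Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every PAC-Bayesian bound suggests a learning algorithm, namely to minimize it. For the Kullback–Leibler (KL) divergence this gives the Gibbs posterior. For an optimal transport (OT) cost it gives the law of a regularized empirical risk minimizer with a random center, and for non-convex losses this minimizer can jump when one sample changes. We prove that the OT posterior nevertheless has expected generalization gap $O(1/n)$ for every Lipschitz loss, provided the prior is Gaussian and the cost is strongly convex. For Wasserstein-$p$ costs we give matching upper and lower bounds, including the dependence on the dimension. Wasserstein-1, total variation and concave costs cannot improve on $n^{-1/2}$. On every compact Euclidean hypothesis class, quadratic transport is, up to a universal constant, the most stable way to minimize the empirical risk to high accuracy. Gibbs posteriors lose an unbounded factor on every infinite such class.

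## 1 Introduction

PAC-Bayes theory (McAllester, 1999; Catoni, 2007) controls the risk of a randomized predictor by its empirical risk and a discrepancy between its law, the posterior, and a prior. When the discrepancy is the KL divergence, minimizing this trade-off yields the Gibbs posterior. It generalizes better than the bound it comes from suggests. At inverse temperature $\beta$ and for any loss in $[0,1]$, its expected generalization gap is at most $\beta/(2n)$ (Xu and Raginsky, 2017).

The KL divergence, however, is blind to distances between hypotheses. Integral probability metrics (IPMs), such as the Wasserstein-1 distance, were introduced into PAC-Bayes theory for this reason. Beck, Ochs and Fadili (2026) propose general OT costs, with Wasserstein-$p$ as the main case beyond IPMs. Their argument requires the increments of the squared generalization gap to be dominated by a multiple of the cost. For the cost $|\theta-\theta'|^p$ with $p>1$ on a convex class, summing this condition along a finely subdivided segment forces the squared gap to be constant. So the question behind their proposal remains open: does a transport cost that is not an IPM achieve anything that IPMs and the KL divergence cannot?

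We answer it by studying the posterior that the cost selects. Our contributions are the following.

- We prove that a strongly convex transport cost to a Gaussian prior has curvature as a function of the posterior. On compact classes this is strong convexity w.r.t. the Wasserstein-1 distance, with a sharp constant.
- We deduce a PAC-Bayesian bound whose complexity term is $O(1/n)$ at the OT posterior, for all Lipschitz losses. We determine the resulting rates for Wasserstein-$p$ costs and remove the dimension for non-convex losses of linear predictors.
- We show that concave transport costs, which are IPMs, do not share this rate. On compact classes, at high accuracy, no other discrepancy beats quadratic transport in stability by more than a constant, and the KL divergence falls short on every infinite class.

### 1.1 Related Work

PAC-Bayesian bounds with the Wasserstein-1 distance were developed by Amit et al. (2022), Haddouche and Guedj (2023) and Viallard et al. (2023, 2024). The last two papers also use them as training objectives. Miyaguchi (2019) and Chu and Raginsky (2023) combine transport with chaining. Lugosi and Neu (2022) identify strong convexity of the discrepancy as a source of generalization bounds, and reach the Wasserstein-2 distance for infinitely smooth losses through a smoothed KL divergence. At a fixed distance from the prior, these bounds decay no faster than $n^{-1/2}$.

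For convex losses, regularized minimizers have $O(1/n)$ stability and fast rates (Bousquet and Elisseeff, 2002; Sridharan et al., 2008). Regularizing towards a random center is used in practice under the name anchored ensembling (Pearce et al., 2020).

For non-convex losses, the closest results are those of Agarwal et al. (2019) and Suggala and Netrapalli (2020), who add a random linear term with exponentially distributed coefficients. The latter prove stability that is linear in the size of the perturbation, on bounded domains and with a factor $d^2$. On the Euclidean unit ball their regret bound has order $d^{3/2}\sqrt T$. Our result gives the optimal order $\sqrt{dT}$ there, and the optimal order on every compact class for large $T$.

Our curvature estimate combines soft-max smoothing with Gaussian integration by parts, as in Chatterjee's (2005) proof of the Sudakov–Fernique inequality. Related Hessian estimates appear in Abernethy et al. (2014) for linear losses and in Terenin and Negrea (2025) for Gaussian process perturbations. The covariance formula we use is familiar from entropic OT (Chewi and Pooladian, 2023). Carlier et al. (2024) prove a convexity estimate for $W_2^2(\cdot,P)$ with a sixth power of $W_2$. Fast rates require a square, which we obtain by measuring convexity in $W_1$.

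### 1.2 Preliminaries and Notation

The hypothesis class $\mathcal H$ is either $\mathbb R^d$ or a compact subset of $\mathbb R^d$ with at least two points, not necessarily convex. We write $|\cdot|$ for the Euclidean norm, $\operatorname{Lip}(f)$ for the Lipschitz constant and $Q[f]=\int f\,dQ$. For compact $\mathcal H$, the Gaussian width is $w(\mathcal H)=\mathbb E\max_{\theta\in\mathcal H}\langle g,\theta\rangle$, where $g\sim\mathcal N(0,I_d)$.

A *learning problem* consists of a random variable $Z$ and a measurable real-valued loss $\ell$ such that $\ell(\theta,Z)$ is integrable and every $\ell_z=\ell(\cdot,z)$ is $L$-Lipschitz. Given i.i.d. copies $Z_1,\dots,Z_n$, put
$$\mathcal R=\mathbb E\,\ell_Z,\qquad \hat{\mathcal R}=\frac1n\sum_{i=1}^n\ell_{Z_i},\qquad \Delta_n=\mathcal R-\hat{\mathcal R}.$$

The prior is $P=\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$. It need not be supported on $\mathcal H$. For $\phi:[0,\infty)\to[0,\infty)$, the transport cost is
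$$\mathsf C_\phi(Q,P)=\inf_{\pi\in\Pi(Q,P)}\int\phi(|\theta-x|)\,d\pi(\theta,x),$$
where $\Pi(Q,P)$ is the set of couplings. For $\phi(r)=r^p$ it equals $W_p^p$. Posteriors are distributions on $\mathcal H$ of finite cost. Except in Section 4.1, $\phi$ is $C^1$ with $\phi(0)=\phi'(0)=0$, and $\phi'$ is strictly increasing, unbounded and of at most polynomial growth.

The population and empirical objectives are
$$J(Q)=Q[\mathcal R]+\mathsf C_\phi(Q,P),\qquad \hat J(Q)=Q[\hat{\mathcal R}]+\mathsf C_\phi(Q,P).$$
The weight of the penalty is included in $\phi$ and fixed in advance, like the temperature of a Gibbs posterior. The counterpart of the log-partition function is
$$\Phi(f)=\int\max_{\theta\in\mathcal H}\{f(\theta)-\phi(|\theta-x|)\}\,P(dx).$$

**Theorem 1.1** (Kantorovich duality; Villani, 2009, Theorem 5.10). For compact $\mathcal H$, we have $\mathsf C_\phi(Q,P)=\sup_f\{Q[f]-\Phi(f)\}$. The supremum is over continuous functions or, by uniform approximation, over Lipschitz functions.

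**Lemma 1.2.** Let $f$ be Lipschitz. For $P$-almost every $x$, the function $f(\theta)+\phi(|\theta-x|)$ has a unique minimizer $T_f(x)\in\mathcal H$. The law $Q_f$ of $T_f(X)$, $X\sim P$, is the unique minimizer of $Q[f]+\mathsf C_\phi(Q,P)$, and the minimum is $-\Phi(-f)$.

The proof is in Supplementary Material A. We call $\hat Q=Q_{\hat{\mathcal R}}$ the *OT posterior* and write $Q^*=Q_{\mathcal R}$.

## 2 Main Result: A Fast-Rate Optimal Transport Bound

We need one assumption, and it concerns only the cost.

**Assumption 2.1** (strongly convex cost). For some $\mu>0$, the function $\phi'(r)-\mu r$ is non-decreasing.

Define $\varrho$ by $\phi'(\varrho)=5L$, and define the *effective dimension*
$$D=\begin{cases}d+\varrho\sqrt d/\sigma,&\mathcal H=\mathbb R^d,\\ w(\mathcal H)/\sigma,&\mathcal H\text{ compact}.\end{cases}$$

**Theorem 2.2** (curvature). Let Assumption 2.1 hold and let $f,h$ be Lipschitz. Then
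$$t\mapsto\Phi(f+th)-\frac{D}{2\mu}\operatorname{Lip}(h)^2\,t^2$$
is concave on the interval $\{t:\operatorname{Lip}(f+th)\le5L\}$. For compact $\mathcal H$ it is concave on all of $\mathbb R$.

The proof is in Supplementary Material B. Its idea is that a minimizer which jumps under a small change of the loss also jumps under a small change of the center $x$. All such jumps contribute with the same sign to the divergence of the transport map. Integration by parts bounds the mean divergence by $D$, however many local minima there are.

Let $\mathcal E(Q)=\hat J(Q)-\min\hat J$ be the optimization error of a posterior.

**Theorem 2.3.** Let Assumption 2.1 hold, let $\delta\in(0,1)$ and $n>6\ln(e/\delta)$, and put
$$\eta_n=\frac{12L^2D\ln(e/\delta)}{\mu n}.$$
With probability at least $1-\delta$, all posteriors $Q$ satisfy
$$Q[\Delta_n]\le Q^*[\Delta_n]+\mathcal E(Q)+\eta_n,\qquad J(Q)\le\min J+2\mathcal E(Q)+\eta_n.\tag{1}$$
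If the loss takes values in $[0,1]$, then with probability at least $1-2\delta$ all posteriors satisfy
$$Q[\mathcal R]\le Q[\hat{\mathcal R}]+\mathcal E(Q)+\eta_n+\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{2}$$
Moreover, for every $n\geq1$ and every data-dependent posterior $Q$,
$$\mathbb E\,Q[\Delta_n]\le\mathbb E\,\mathcal E(Q)+\frac{8L^2D}{\mu n}.\tag{3}$$

See Supplementary Material C for the proof. In (2), the usual distance to the prior is replaced by $\mathcal E(Q)$, which vanishes at the OT posterior. The square-root term is the one paid for a single posterior fixed in advance. Thus the whole price of learning $\hat Q$ from the data is $O(1/n)$. No convexity, smoothness or margin condition on the loss is needed.

**Remark 2.4.** The result also covers a single draw. Comparing the two minimization problems gives $\Delta_n(T_{\hat{\mathcal R}}(x))\ge\Delta_n(T_{\mathcal R}(x))$. For losses in $[0,1]$, apply Markov's inequality and (3) to the difference, and Hoeffding's inequality to $\Delta_n(T_{\mathcal R}(X))$. With probability at least $1-2\delta$ over the sample and $X\sim P$,
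$$\Delta_n(T_{\hat{\mathcal R}}(X))\le\sqrt{\frac{\ln(1/\delta)}{2n}}+\frac{8L^2D}{\mu n\delta}.$$

## 3 Cases of the Effective Dimension

### 3.1 Wasserstein-$p$ Costs

Let $\mathcal H=\mathbb R^d$ and $p>1$. Every positive multiple of $W_p^p$ corresponds to
$$\phi(r)=\frac{L\rho}{p}\Big(\frac r\rho\Big)^p$$
for some $\rho>0$. At distance $\rho$ the marginal cost equals $L$, so the OT posterior moves no mass further than $\rho$. Let $\mathfrak G_n(p)$ be the supremum of $\mathbb E\,\hat Q[\Delta_n]$ over all learning problems.

**Theorem 3.1.** For all $d,n,\sigma,\rho$, up to universal constants,
$$\mathfrak G_n(2)\asymp L\rho\,\min\Big\{1,\ \sqrt{\frac dn},\ \frac{d+\rho\sqrt d/\sigma}{n}\Big\}.$$
For $p>1$, $n\ge d$ and $\sigma\sqrt d\ge\rho$, up to constants depending only on $p$,
$$\mathfrak G_n(p)\asymp\begin{cases}L\rho\,d/n,&1<p\le2,\\ L\rho\,(d/n)^{p/(2p-2)},&p>2.\end{cases}$$
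For arbitrary $\sigma$, the latter upper bounds hold with $d+\rho\sqrt d/\sigma$ in place of $d$.

The proof is in Supplementary Material D. The randomness of the prior is essential, since the rate returns to $\sqrt{d/n}$ as $\sigma\to0$. Lemma D.1 also shows that, for $n\ge d$, posteriors within distance $\rho$ of the prior can have a gap of order $L\rho\sqrt{d/n}$. Hence no bound that sees $Q$ only through $W_p(Q,P)$ can certify the fast rate at that distance.

### 3.2 Non-Convex Losses of Linear Predictors

Suppose that $\ell_z(\theta)$ depends only on the projection of $\theta$ onto a subspace of dimension at most $k$, which may vary with $z$. The case $k=1$ covers losses $\psi(\langle\theta,a\rangle,y)$ with $z=(a,y)$, including the ramp, sigmoid and Tukey losses. General $k$ covers linear predictors with $k$ outputs.

**Theorem 3.2.** For such a loss, let $\mathcal H=\mathbb R^d$ and $\phi(r)=\lambda r^2/2$. Then Theorem 2.3 holds with $\mu=\lambda$ and $D=2k+8L\sqrt k/(\lambda\sigma)$. In particular, for $k=1$ and every $d$,
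$$\mathbb E\,\hat Q[\Delta_n]\le\frac{16L^2}{\lambda n}\Big(1+\frac{4L}{\lambda\sigma}\Big).$$

The proof is in Supplementary Material E. For $\sigma\ge L/\lambda$, this is the dimension-free rate of Bousquet and Elisseeff (2002) without their convexity assumption.

### 3.3 Compact Hypothesis Classes

A *rule* assigns a distribution $A_f$ on $\mathcal H$ to each $L$-Lipschitz function $f$, which we think of as the empirical risk. Minimizing a PAC-Bayesian objective with any fixed discrepancy defines a rule. A rule has *accuracy* $\varepsilon>0$ and *sensitivity* $\Gamma$ if, for all $L$-Lipschitz $f,f'$,
$$A_f[f]\le\min f+\varepsilon,\qquad W_1(A_f,A_{f'})\le\Gamma\operatorname{Lip}(f-f').$$
Replacing one sample then changes each $A_{\hat{\mathcal R}}[\ell_z]$ by at most $2L^2\Gamma/n$. Exchanging $Z_i$ with an independent copy gives the usual consequence
$$\mathbb E\,A_{\hat{\mathcal R}}[\Delta_n]\le2L^2\Gamma/n.\tag{4}$$

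**Theorem 3.3.** Let $\mathcal H$ be compact and $w=w(\mathcal H)$.

(i) Under Assumption 2.1, all posteriors $Q_0,Q_1$ and all $t\in[0,1]$ satisfy
$$\mathsf C_\phi\big((1-t)Q_0+tQ_1,P\big)\le(1-t)\mathsf C_\phi(Q_0,P)+t\,\mathsf C_\phi(Q_1,P)-\frac{\mu\sigma}{2w}\,t(1-t)\,W_1(Q_0,Q_1)^2.$$
The constant is sharp for the quadratic cost on a two-point class.

(ii) Let $\phi(r)=\lambda r^2/2$ and $\sigma=\max_{\theta\in\mathcal H}|\theta|^2/(2w)$. For $\lambda=\varepsilon/(2\sigma w)$, the rule $f\mapsto Q_f$ has accuracy $\varepsilon$ and sensitivity $2w^2/\varepsilon$.

(iii) With the same $\phi$ and $\sigma$, take $\lambda=L\sqrt T/(2\sigma)$. For every sequence $f_1,\dots,f_T$ of $L$-Lipschitz functions,
$$\sum_{t=1}^TQ_{f_1+\dots+f_{t-1}}[f_t]-\min_{\theta\in\mathcal H}\sum_{t=1}^Tf_t(\theta)\le2Lw\sqrt T.$$

See Supplementary Material F for the proof. Part (i) is the transport counterpart of Pinsker's inequality, which says that the KL divergence is strongly convex w.r.t. total variation. Part (iii) is a regret bound for online non-convex learning with one minimization per round.

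## 4 Comparison with Other Discrepancies

### 4.1 Integral Probability Metrics

An IPM grows linearly along the segment from $P$ to any posterior, so it has no curvature in that direction. This can rule out fast rates even when the data consist of a single random sign.

**Theorem 4.1.** Let $\mathcal H=\mathbb R^d$ and let $\Psi$ be a penalty on distributions with $\Psi(P)=0$. Suppose there is a bounded $f$ with $\operatorname{Lip}(f)<L$ such that $\Psi(Q)\ge Q[f]-P[f]$ for all $Q$, with equality at some $Q_1$ satisfying $\Psi(Q_1)>0$. Then there are a learning problem and $b>0$ such that, for every $n$, any minimizer $\tilde Q$ of $Q[\hat{\mathcal R}]+\Psi(Q)$ satisfies
$$\mathbb E\,\tilde Q[\Delta_n]\ge b/\sqrt n.$$
The hypothesis holds for $\Psi=\mathsf C_\phi(\cdot,P)$ whenever $\phi$ is concave and non-decreasing, $\phi(0)=0$, and $0<\phi(r_0)<Lr_0$ for some $r_0$.

The proof is in Supplementary Material G. The theorem covers every IPM that attains a positive value at such a test function. In particular it covers multiples of $W_1$, total variation and the concave costs of Beck et al. (2026). The condition on $r_0$ excludes only trivial cases: if $\phi(r)\ge Lr$ for all $r$, the prior itself minimizes the objective for every sample.

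### 4.2 KL Divergence and Arbitrary Rules

**Theorem 4.2.** Let $\mathcal H$ be compact.

(i) There is $\varepsilon_0(\mathcal H)>0$ such that every rule with accuracy $\varepsilon\le L\varepsilon_0(\mathcal H)$ and sensitivity $\Gamma$ satisfies
$$\Gamma\ge b\,w(\mathcal H)^2/\varepsilon,$$
where $b>0$ is universal.

(ii) Let $A_f\propto e^{-\beta f}\nu$ be a Gibbs rule with any prior $\nu$ on $\mathcal H$ and any $\beta\geq0$. If it has accuracy $\varepsilon\le L\operatorname{diam}(\mathcal H)/16$ and sensitivity $\Gamma$, then
$$\Gamma\ge\frac{\operatorname{diam}(\mathcal H)^2\ln(2N/3)}{48\,\varepsilon},$$
where $N$ is the largest size of a $(6\varepsilon/L)$-separated subset of $\mathcal H$.

The proof is in Supplementary Material H. It also shows that Theorem 3.3(iii) is optimal up to a universal constant for every compact $\mathcal H$ and all large $T$.

Part (i) matches Theorem 3.3(ii). By part (ii), Gibbs rules are worse by an unbounded factor as $\varepsilon\to0$ whenever $\mathcal H$ is infinite. The loss can be polynomial. Take $L=1$ and the ellipsoid with semi-axes $1,1/2,\dots,1/d$, where $d\ge1/\varepsilon$. Its width is at most $\pi/\sqrt6$. It contains a $j$-dimensional ball of radius $1/j$, so $N\ge2^j$ for $j=\lfloor1/(12\varepsilon)\rfloor$. The OT posterior therefore has sensitivity $O(\varepsilon^{-1})$, while every Gibbs rule has sensitivity $\Omega(\varepsilon^{-2})$.

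## 5 Conclusion

Strongly convex transport costs to a Gaussian prior give the PAC-Bayesian objective a curvature that Lipschitz losses respect. This yields fast rates without convexity, and on compact classes it yields an optimal trade-off between high accuracy and stability. Concave costs lack the curvature, and the KL divergence does not attain the trade-off.

The fast rates concern the generalization gap and the regularized objective. They do not remove the bias due to regularization. They also require approximate global minimization, measured by $\mathcal E(Q)$. Whether comparable guarantees hold for the local minimizers found by gradient methods remains open.

# Supplementary Materials

Throughout, $c(v)=\phi(|v|)$ and $X\sim P$.

## A Proof of Lemma 1.2

Since $c$ is superlinear, the minimum $u(x)=\min_\theta\{f(\theta)+c(\theta-x)\}$ is attained. The function $u$ is locally Lipschitz. For $\mathcal H=\mathbb R^d$ this follows by substituting $\theta=x+v$, and for compact $\mathcal H$ it follows from $c\in C^1$. Hence $u$ is differentiable almost everywhere.

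At a point of differentiability, every minimizer $\theta$ satisfies $\nabla u(x)=-\nabla c(\theta-x)$, because $f(\theta)+c(\theta-\cdot)$ touches $u$ from above at $x$. As $\nabla c$ is injective, the minimizer is unique.

For every $\pi\in\Pi(Q,P)$,
$$\int\big(f(\theta)+c(\theta-x)\big)\,d\pi\ge P[u]=-\Phi(-f),$$
with equality exactly when $\theta=T_f(x)$ almost surely. Optimal couplings exist, so the lemma follows. ∎

## B Proof of Theorem 2.2

Under Assumption 2.1, $\phi(r)-\mu r^2/2$ is convex and non-decreasing. Thus $c(v)-\mu|v|^2/2$ is convex, and
$$\langle v-v',\nabla c(v)-\nabla c(v')\rangle\ge\mu|v-v'|^2.\tag{5}$$

**Smoothing.** If $\mathcal H=\mathbb R^d$, let $\nu$ be Lebesgue measure. Otherwise let $\nu$ be a probability measure with support $\mathcal H$. Fix $t$ in the stated interval and write $f_t=f+th$. For $\tau\in(0,1]$, define
$$u_\tau(t,x)=\tau\ln\int e^{(f_t(\theta)-c(\theta-x))/\tau}\,\nu(d\theta),\qquad U_\tau(t)=\mathbb E\,u_\tau(t,X).$$
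Let $G_x$ be the probability measure proportional to $e^{(f_t(\theta)-c(\theta-x))/\tau}\nu(d\theta)$, and let $m(x)$ be its mean.

For $\mathcal H=\mathbb R^d$, the density of $v=\theta-x$ under $G_x$ is at most $C_\tau e^{(5L|v|-c(v))/\tau}$, uniformly in $x$ and $t$. For compact $\mathcal H$, the variable $\theta$ is bounded. Since $\nabla c$ grows polynomially, in both cases we may differentiate under the integrals below, and $m$ and its derivative grow at most polynomially.

**Comparison of two derivatives.** Let $\theta,\theta'$ be independent with law $G_x$. Differentiating in $t$ gives
$$\partial_t^2u_\tau(t,x)=\frac{\operatorname{Var}_{G_x}(h)}{\tau}=\frac1{2\tau}\mathbb E\big(h(\theta)-h(\theta')\big)^2\le\frac{\operatorname{Lip}(h)^2}{2\tau}\,\mathbb E|\theta-\theta'|^2.\tag{6}$$
Differentiating in $x$ gives
$$\partial_jm_i(x)=\frac1\tau\operatorname{Cov}_{G_x}\big(\theta_i,\partial_jc(\theta-x)\big).\tag{7}$$
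Taking the trace and using (5),
$$\operatorname{div}m(x)=\frac1{2\tau}\mathbb E\langle\theta-\theta',\nabla c(\theta-x)-\nabla c(\theta'-x)\rangle\ge\frac\mu{2\tau}\,\mathbb E|\theta-\theta'|^2.$$
Combining this with (6) and integrating by parts against $P$, we obtain
$$U_\tau''(t)\le\frac{\operatorname{Lip}(h)^2}{\mu}\,\mathbb E\operatorname{div}m(X)=\frac{\operatorname{Lip}(h)^2}{\mu}\cdot\frac{\mathbb E\langle X,m(X)\rangle}{\sigma^2}.\tag{8}$$

**The mean divergence.** If $\mathcal H$ is compact, then $\langle x,m(x)\rangle\le\max_{\theta\in\mathcal H}\langle x,\theta\rangle$. The last factor of (8) is therefore at most $w(\mathcal H)/\sigma=D$.

If $\mathcal H=\mathbb R^d$, consider the field $V(v)=(|v|-\varrho)_+\,v/|v|$. It is $1$-Lipschitz, so $\operatorname{div}V\le d$ almost everywhere. Integration by parts in $v=\theta-x$ gives
$$\tau d\ge G_x\big[\langle V(v),\nabla c(v)-\nabla f_t(x+v)\rangle\big]\ge G_x\big[(|v|-\varrho)_+(\phi'(|v|)-5L)\big]\ge\mu\,G_x\big[(|v|-\varrho)_+^2\big].$$
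Consequently,
$$|m(x)-x|\le\varrho+\sqrt{\tau d/\mu}.\tag{9}$$
Since $\mathbb E|X|^2=\sigma^2d$ and $\mathbb E|X|\le\sigma\sqrt d$, the last factor of (8) is at most $d+(\varrho+\sqrt{\tau d/\mu})\sqrt d/\sigma$. This bound does not depend on $t$ and tends to $D$ as $\tau\to0$.

**Removing the smoothing.** By Laplace's principle, $u_\tau(t,x)\to\max_\theta\{f_t(\theta)-c(\theta-x)\}$. For compact $\mathcal H$, we have $|u_\tau|\le\max|f_t|+\max_\theta c(\theta-x)$. For $\mathcal H=\mathbb R^d$, the difference $u_\tau(t,x)-f_t(x)$ lies between the two numbers $\tau\ln\int e^{(\pm5L|v|-c(v))/\tau}dv$, which are bounded over $\tau\in(0,1]$. Dominated convergence gives $U_\tau(t)\to\Phi(f_t)$. Pointwise limits of concave functions are concave, which proves the theorem. ∎

## C Proof of Theorem 2.3

Put $\kappa=4L^2D/\mu$. For Lipschitz $g$, Lemma 1.2 allows us to define
$$B(g)=\Phi(g-\mathcal R)-\Phi(-\mathcal R)-Q^*[g]=\max_Q\big\{(Q-Q^*)[g]-J(Q)+J(Q^*)\big\}.$$
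This functional is convex and non-negative, and $B(0)=0$. By Theorem 2.2, for every $h=\ell_z-\ell_{z'}$,
$$t\mapsto B(g+th)-\kappa t^2/2\ \text{ is concave on }\ \{t:\operatorname{Lip}(g+th-\mathcal R)\le5L\}.\tag{10}$$
This is the only use of Theorem 2.2. We now treat $B$ like the squared norm of a 2-smooth space (cf. Pinelis, 1994).

**Reduction to $B$.** Every posterior satisfies
$$2(Q-Q^*)[\Delta_n]-B(2\Delta_n)\le J(Q)-J(Q^*)\le\mathcal E(Q)+(Q-Q^*)[\Delta_n].$$
The first inequality is the definition of $B$. The second follows from $J(Q)=\hat J(Q)+Q[\Delta_n]$ and $\hat J(Q^*)\ge\min\hat J$. Hence
$$(Q-Q^*)[\Delta_n]\le\mathcal E(Q)+B(2\Delta_n),\qquad J(Q)-J(Q^*)\le2\mathcal E(Q)+B(2\Delta_n).\tag{11}$$

**Expectation.** Take an independent sample $Z_1',\dots,Z_n'$ and independent uniform signs $s_i$. Put $h_i=\ell_{Z_i'}-\ell_{Z_i}$ and $g_j=\frac2n\sum_{i\le j}s_ih_i$. Since $B$ is a supremum of affine functionals, Jensen's inequality and symmetry give $\mathbb EB(2\Delta_n)\le\mathbb EB(g_n)$.

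For every choice of signs, $\operatorname{Lip}(g_j-\mathcal R)\le5L$. Averaging over $s_j$ and applying (10) therefore gives $\mathbb EB(g_j)\le\mathbb EB(g_{j-1})+2\kappa/n^2$. Summing over $j$,
$$\mathbb EB(2\Delta_n)\le2\kappa/n.\tag{12}$$
Since $\mathbb E\,Q^*[\Delta_n]=0$, inequalities (11) and (12) prove (3).

**Concentration.** Replacing $z_i$ by $z_i'$ changes $2\Delta_n$ by $\frac2nh$, where $h=\ell_{z_i}-\ell_{z_i'}$. Let $b(t)=B(2\Delta_n+th)$. The function $2\Delta_n+th-\mathcal R$ is $3L$-Lipschitz for $t\in[0,2/n]$, and hence $5L$-Lipschitz for $t\in[-1,1+2/n]$.

By convexity and (10), $b$ is $C^1$ inside the larger interval. For $t\in[0,2/n]$ and $|a|\le1$,
$$0\le b(t+a)\le b(t)+ab'(t)+\kappa a^2/2.$$
If $0<b(t)<\kappa/2$, choosing $a=\pm\sqrt{2b(t)/\kappa}$ yields $|b'(t)|\le\sqrt{2\kappa b(t)}$. Thus $\sqrt{\min\{b,\kappa/2\}}$ is $\sqrt{\kappa/2}$-Lipschitz on $[0,2/n]$.

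It follows that $Y=\sqrt{\min\{B(2\Delta_n),\kappa/2\}}$ changes by at most $\sqrt{2\kappa}/n$ when one sample is replaced. By McDiarmid's inequality and (12), with probability at least $1-\delta$,
$$Y^2\le\frac\kappa n\Big(\sqrt2+\sqrt{\ln(1/\delta)}\Big)^2\le\frac{3\kappa\ln(e/\delta)}n=\eta_n.$$
The condition on $n$ gives $\eta_n<\kappa/2$, so $B(2\Delta_n)\le\eta_n$ on this event. Now (11) gives (1), and Hoeffding's inequality for $Q^*[\Delta_n]$ gives (2). ∎

## D Proof of Theorem 3.1

By rescaling, assume $L=\rho=1$. Put $s=\min\{1,\sqrt{d/n}\}$, $D_0=d+\sqrt d/\sigma$ and $\hat T=T_{\hat{\mathcal R}}$.

**Upper bounds.** Since $\hat{\mathcal R}$ is $1$-Lipschitz, optimality gives $|\nabla c(\hat T(x)-x)|\le1$. Hence $|\hat T(x)-x|\le1$, and
$$\mathbb E\,\hat Q[\Delta_n]\le\mathbb E\sup_{|v|\le1}\{\Delta_n(X+v)-\Delta_n(X)\}\le Cs.$$
For the last inequality, the supremum is at most $2$. Given $X$, the process has sub-Gaussian increments with parameter $|v-v'|/\sqrt n$, so Dudley's entropy bound gives $C\sqrt{d/n}$.

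For $1<p\le2$, define $\tilde\phi$ by $\tilde\phi(0)=0$ and $\tilde\phi'(r)=\max\{r^{p-1},r\}$. Then $\tilde\phi\ge\phi$, with equality on $[0,1]$, so both costs give the same OT posterior. The cost $\tilde\phi$ satisfies Assumption 2.1 with $\mu=p-1$ and $\varrho=5$. By (3), the expected gap is at most $40D_0/((p-1)n)$.

For $p>2$ we may assume $D_0\le n$. Put $r_0=(D_0/n)^{1/(2p-2)}$, $\tilde\phi(0)=0$ and $\tilde\phi'(r)=\max\{r^{p-1},r_0^{p-2}r\}$. Assumption 2.1 holds with $\mu=r_0^{p-2}$ and $\varrho\le5$. Also $0\le\tilde\phi-\phi\le r_0^p/2$, so $\hat Q$ has optimization error at most $r_0^p/2$ for the cost $\tilde\phi$. By (3), its expected gap is at most
$$\frac{r_0^p}2+\frac{40D_0}{r_0^{p-2}n}\le41\,(D_0/n)^{p/(2p-2)}.$$

**Lower bounds.** We add independent bumps to a prescribed risk.

**Lemma D.1.** For every $\frac12$-Lipschitz $F:\mathbb R^d\to\mathbb R$ and $r>0$, there is a learning problem with $L=1$ and $\mathcal R=F$ such that, for all $a\in\mathbb R^d$,
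$$\mathbb E\max_{|\theta-a|\le3r}\Delta_n(\theta)\ge rs/16.$$

*Proof.* Let $\mathcal Y\subset\mathbb R^d$ be a maximal $r$-separated set, and let $Z=(Z_y)_{y\in\mathcal Y}$ consist of independent uniform signs. Define
$$\ell(\theta,z)=F(\theta)-\frac12\sum_{y\in\mathcal Y}z_y\,(r/2-|\theta-y|)_+.$$
The bumps are nonzero on disjoint balls, so the loss is $1$-Lipschitz and $\mathcal R=F$. The $r$-balls centered at $\mathcal Y$ cover $\mathbb R^d$. Comparing volumes with the ball of radius $2r$ around $a$ shows that at least $2^d$ points of $\mathcal Y$ lie within $3r$ of $a$. At these points, the variables $4\Delta_n(y)/r$ are independent averages of $n$ signs.

Let $j=\min\{d,n\}$ and keep $M=2^j$ of these points. Split the sample into $j$ blocks of size at least $n/(2j)$. Call a point good if all its block sums are positive, with zero sums decided by independent fair coins. A point is good with probability $1/M$. By Khintchine's inequality, its average then has conditional mean at least $(j/n)\sqrt{n/(4j)}=s/2$.

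Select the first good point among the first $M-1$. If there is none, select the last point, whose average has conditional mean zero. A good point is found with probability $1-(1-1/M)^{M-1}\ge1/2$. The selected average thus has mean at least $s/4$. ∎

Let $K_x=F+c(\cdot-x)$, and let $\theta_x$ be a global minimizer of $K_x$. Since $\hat T(x)$ minimizes $K_x-\Delta_n$, every $\theta$ satisfies
$$\Delta_n(\hat T(x))\ge\Delta_n(\theta)-\big(K_x(\theta)-\min K_x\big).$$
Taking $\theta=\theta_x$, and then applying Lemma D.1, we get for each $x$
$$\mathbb E\,\Delta_n(\hat T(x))\ge\max\{0,\ rs/16-\omega_x\},\qquad\omega_x=\max_{|\theta-\theta_x|\le3r}K_x(\theta)-\min K_x.\tag{13}$$
We use three choices of $F$.

*Case $p\ge2$.* Take $F=0$, so that $\omega_x=(3r)^p/p$. For $r$ a sufficiently small multiple of $s^{1/(p-1)}$, (13) is at least a constant times $s^{p/(p-1)}$.

*Case $1<p<2$.* Take $F(\theta)=-\theta_1/2$. Then $\theta_x=x+ae_1$ with $a=2^{-1/(p-1)}$. On the ball of radius $a/2$ around $\theta_x$, the Hessian of $K_x$ has norm at most $(a/2)^{p-2}$. Thus $\omega_x\le C_pr^2$ for $3r\le a/2$. For $r$ a sufficiently small multiple of $s$, (13) is at least a constant times $s^2$.

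*Case $p=2$ with a narrow prior.* Put $\alpha=8\sigma\sqrt d$. If $\alpha>1$, then $D_0\le9d$ and the first case suffices. Otherwise take
$$F(\theta)=-\frac{1-\alpha}2\min\{|\theta|,1/2\}^2.$$
Then $K_x(\theta)\ge\frac\alpha2|\theta|^2-\langle x,\theta\rangle+\frac12|x|^2$, with equality for $|\theta|\le1/2$. By Markov's inequality, $|X|\le\alpha/4$ with probability at least $3/4$. For such $x$ we have $\theta_x=x/\alpha$, and $\omega_x=9\alpha r^2/2$ whenever $r\le1/12$.

With $r=\min\{1/12,\ s/(144\alpha)\}$, (13) is at least $rs/32$ for these $x$. Hence $\mathfrak G_n(2)$ is at least a constant times $\min\{s,s^2/\alpha\}$. Since $D_0\asymp d/\alpha$ in this case, this has the order of $\min\{s,D_0/n\}$. ∎

## E Proof of Theorem 3.2

It suffices to prove (10) with the new value of $D$. For $h=\ell_z-\ell_{z'}$, there is an orthogonal projection $M$ of rank $j\le2k$ with $h(\theta)=h(M\theta)$. In (6) we may therefore replace $|\theta-\theta'|$ by $|M(\theta-\theta')|$. Since $\nabla c(v)=\lambda v$, formula (7) gives
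$$\operatorname{div}(Mm)(x)=\frac\lambda{2\tau}\,\mathbb E|M(\theta-\theta')|^2.$$
Thus (8) holds with $Mm$ in place of $m$. By (9), with $\varrho=5L/\lambda$,
$$\frac{\mathbb E\langle X,Mm(X)\rangle}{\sigma^2}=j+\frac{\mathbb E\langle MX,m(X)-X\rangle}{\sigma^2}\le j+\frac{\sqrt j}{\sigma}\Big(\frac{5L}\lambda+\sqrt{\frac{\tau d}\lambda}\Big).$$
Let $\tau\to0$ and use $5\sqrt2\le8$. ∎

## F Proof of Theorem 3.3

Put $K=w/(\mu\sigma)$.

(i) For Lipschitz $f$ and $h$, Theorem 2.2 gives
$$(1-t)\Phi(f-th)+t\,\Phi(f+(1-t)h)\le\Phi(f)+\tfrac K2\,t(1-t)\operatorname{Lip}(h)^2.$$
Use $f-th$ and $f+(1-t)h$ as test functions for $Q_0$ and $Q_1$ in Theorem 1.1. With $Q_t=(1-t)Q_0+tQ_1$, this yields
$$(1-t)\mathsf C_\phi(Q_0,P)+t\,\mathsf C_\phi(Q_1,P)\ge Q_t[f]-\Phi(f)+t(1-t)\Big((Q_1-Q_0)[h]-\tfrac K2\operatorname{Lip}(h)^2\Big).$$
The supremum of $Q_t[f]-\Phi(f)$ over $f$ is $\mathsf C_\phi(Q_t,P)$. By Kantorovich–Rubinstein duality, the supremum of the last bracket over $h$ is $W_1(Q_0,Q_1)^2/(2K)$.

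For sharpness, take $\mathcal H=\{0,1\}\subset\mathbb R$ and $\phi(r)=r^2/2$. The Bernoulli$(t)$ law has cost $(\sigma^2+t)/2-\sigma I(t)$, where $I(t)$ is the standard normal density at its $t$-quantile. Since $I''=-1/I$ and $I(1/2)=w$, the second derivative of the cost at $t=1/2$ equals $\sigma/w=1/K$.

(ii) Let $\theta^\circ$ minimize $f$. Comparing it with $T_f(x)$ gives
$$f(T_f(x))\le f(\theta^\circ)+\tfrac\lambda2|\theta^\circ|^2+\lambda\langle x,T_f(x)-\theta^\circ\rangle.$$
Integrating and using the choice of $\sigma$, we get $Q_f[f]\le\min f+2\lambda\sigma w=\min f+\varepsilon$.

By (i), the objective for $f$ exceeds its minimum at $Q$ by at least $W_1(Q,Q_f)^2/(2K)$. Add this inequality at $Q=Q_{f'}$ to the one with $f$ and $f'$ exchanged:
$$W_1(Q_f,Q_{f'})^2/K\le(Q_{f'}-Q_f)[f-f']\le\operatorname{Lip}(f-f')\,W_1(Q_f,Q_{f'}).$$
The rule therefore has sensitivity $K=w/(\lambda\sigma)=2w^2/\varepsilon$.

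(iii) Let $F_t=f_1+\dots+f_t$. The function $a\mapsto\Phi(-F_{t-1}-af_t)$ is convex and, by Theorem 2.2, differentiable. By Lemma 1.2, $-Q_{F_{t-1}}[f_t]$ is a subgradient at $0$, and hence is the derivative there. Theorem 2.2 now gives
$$\Phi(-F_t)\le\Phi(-F_{t-1})-Q_{F_{t-1}}[f_t]+KL^2/2.$$
Expanding the squares as in (ii) shows $\Phi(0)-\Phi(-F_T)\le\min F_T+2\lambda\sigma w$. Summing over $t$, the regret is at most
$$2\lambda\sigma w+\frac{TL^2w}{2\lambda\sigma}=2Lw\sqrt T.\qquad∎$$

## G Proof of Theorem 4.1

Choose $a>0$ with $(1+a)\operatorname{Lip}(f)\le L$. Let $Z$ be a uniform sign and $\ell(\theta,z)=-(1+az)f(\theta)$. Then $\mathcal R=-f$ and $\Delta_n=a\bar Zf$, where $\bar Z$ is the sample mean.

By hypothesis, both $P$ and $Q_1$ minimize the population objective $Q[\mathcal R]+\Psi(Q)$. The empirical objective is obtained from it by subtracting $Q[\Delta_n]$. Therefore
$$\tilde Q[\Delta_n]\ge\max\{P[\Delta_n],Q_1[\Delta_n]\}=P[\Delta_n]+a\Psi(Q_1)\,\bar Z_+.$$
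Khintchine's inequality gives $\mathbb E\bar Z_+\ge1/\sqrt{8n}$, which proves the lower bound.

For a concave cost, put
$$\psi(r)=\min\{\phi(r),\ r\phi(r_0)/r_0,\ \phi(2r_0)\},\qquad f(\theta)=-\psi(|\theta|).$$
The function $\psi$ is concave and non-decreasing with $\psi(0)=0$, so $|f(\theta)-f(x)|\le\psi(|\theta-x|)$. Hence $f$ is bounded, $\operatorname{Lip}(f)\le\phi(r_0)/r_0<L$, and $Q[f]-P[f]\le\mathsf C_\phi(Q,P)$ for all $Q$.

Let $Q_1$ be obtained from $P$ by moving the mass of the shell $r_0\le|x|\le2r_0$ to the origin. Since $\psi=\phi$ on $[r_0,2r_0]$, this transport costs exactly $Q_1[f]-P[f]>0$. So equality holds at $Q_1$. ∎

## H Proof of Theorem 4.2

We use the following form of the majorizing measure theorem.

**Theorem H.1** (Talagrand, 1987; see also Mendel and Naor, 2013). There is a universal $C$ such that every finite $\mathcal H_0\subset\mathbb R^d$ has a subset $\mathcal H_1$ with $w(\mathcal H_1)\ge w(\mathcal H_0)/C$ that carries an ultrametric $u$ satisfying $|\theta-\theta'|\le u(\theta,\theta')\le C|\theta-\theta'|$.

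**Part (i).** Apply Theorem H.1 to a finite $\mathcal H_0\subset\mathcal H$ with $w(\mathcal H_0)\ge w(\mathcal H)/2$. Let $u_{\min}$ and $u_{\max}$ be the extreme positive values of $u$. For each integer $j$ with $u_{\min}/2<2^j\le u_{\max}$, the relation $u<2^j$ partitions $\mathcal H_1$. Attach an independent uniform sign to each class of each partition, and let $\zeta_j(\theta)$ be the sign of the class of $\theta$.

Put $\xi=\sum_j2^j\zeta_j$. Two points lie in different classes at level $j$ exactly when $2^j\le u(\theta,\theta')$. Hence
$$|\xi(\theta)-\xi(\theta')|\le4C|\theta-\theta'|,\qquad\mathbb E\big(\xi(\theta)-\xi(\theta')\big)^2\ge|\theta-\theta'|^2/2.$$
Extend $L\xi/(4C)$ to an $L$-Lipschitz function on $\mathcal H$ and multiply it by a further independent sign. This defines a learning problem with finite sample space and $\mathcal R=0$.

On $\mathcal H_1$, the vector $\sqrt n\Delta_n$ has bounded second moments and converges in law to a centered Gaussian vector. The increments of the limit have standard deviation at least $L|\theta-\theta'|/(4\sqrt2C)$. By the Sudakov–Fernique inequality, there are a universal $b_0>0$ and $n_0(\mathcal H)\geq1$ such that
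$$\mathbb E\max_{\mathcal H}(-\hat{\mathcal R})\ge b_0Lw(\mathcal H)/\sqrt n\qquad\text{for all }n\ge n_0.\tag{14}$$
Every online learner has expected loss zero on this problem. So (14) also gives the regret lower bound $b_0Lw(\mathcal H)\sqrt T$ for $T\ge n_0$.

For a rule with accuracy $\varepsilon$ and sensitivity $\Gamma$, inequalities (4) and (14) give
$$b_0Lw(\mathcal H)/\sqrt n\le\varepsilon+2L^2\Gamma/n.$$
Choose $n=\lfloor(b_0Lw(\mathcal H)/(2\varepsilon))^2\rfloor$, which is at least $n_0$ when $\varepsilon/L$ is small enough. The left side is then at least $2\varepsilon$, and
$$\Gamma\ge\frac{\varepsilon n}{2L^2}\ge\frac{b_0^2\,w(\mathcal H)^2}{16\,\varepsilon}.$$

**Part (ii).** We first bound $\beta$ from below. There are $N$ disjoint open balls of radius $3\varepsilon/L$ centered in $\mathcal H$. One of them, say $U$ with center $y$, has $\nu(U)\le1/N$. For $f=\min\{3\varepsilon,L|\cdot-y|\}$, accuracy forces $A_f(U)\ge2/3$. On the other hand, $A_f(U)\le e^{3\beta\varepsilon}/N$. Thus
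$$\beta\ge\ln(2N/3)/(3\varepsilon).$$

Next take $y_0,y_1\in\mathcal H$ at distance $R=\operatorname{diam}(\mathcal H)$. Put $q(\theta)=\min_i|\theta-y_i|$ and $h(\theta)=|\theta-y_0|$. For $|t|\le L/4$, the function $f_t=\frac L2q+th$ is $L$-Lipschitz. Comparing $\theta$ with the nearer $y_i$ gives $f_t\ge\min f_t+\frac L4q$, so
$$A_{f_t}[q]\le4\varepsilon/L\le R/4.$$
Accuracy also gives $A_{f_t}[h]\le R/4$ at $t=L/4$, and $A_{f_t}[h]\ge3R/4$ at $t=-L/4$. By continuity, $A_{f_t}[h]=R/2$ for some intermediate $t$.

Since $|h-R/2|\ge R/2-q$, the variance of $h$ under this $A_{f_t}$ is at least $R^2/16$. As $h$ is $1$-Lipschitz,
$$\Gamma\ge\Big|\frac d{dt}A_{f_t}[h]\Big|=\beta\operatorname{Var}_{A_{f_t}}(h)\ge\frac{R^2\ln(2N/3)}{48\,\varepsilon}.\qquad∎$$
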